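\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\Compress}{\mathsf{Compress}}
\newcommand{\OneCoin}{\mathsf{OneCoin}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ID}{\operatorname{ID}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Rand}{\operatorname{Rand}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Solving Locally Checkable Problems with One Coin Flip per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized symmetry breaking can be exponentially faster than deterministic symmetry breaking. We ask how many random bits this speedup requires. We work in the $\LOCAL$ model with unique IDs and a known bound $n$ on the network size, and consider locally checkable problems in which a node's input has length polynomial in its degree and $\log n$. Suppose such a problem can be solved with high probability in $T\ge 1$ rounds using unlimited private randomness, and checked in $O(T)$ rounds. We prove the following.
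\begin{itemize}
\item The problem can be solved with high probability in $O(T)$ rounds when every node flips \emph{one coin, once}. The coins must be independent, but may have different, unknown biases, as small as $1/\poly(\log\log n)$. Earlier general methods for saving randomness take $\poly(\log n)$ rounds even when $T$ is constant.

\item On legal instances whose components have at most $\log n\cdot(\log\log n)^k$ nodes, for any constant $k$, it can be solved deterministically in $O(T)$ rounds. The derandomization theorem of Chang, Kopelowitz, and Pettie, which has no slowdown, reaches only $\sqrt{\log n}$ nodes.

\item It can be solved with high probability in $T\cdot\poly(\log K+\log\log n)$ rounds using $n/K$ random bits in the whole network. For maximal independent set and maximal matching with degree bound $\Delta\in[\log n,n)$, the complexity with $n/K$ bits is $(\log\Delta+\log K)^{\Theta(1)}$.
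\end{itemize}
The algorithms use lookup tables obtained by the probabilistic method. The main tool is a deterministic clustering procedure that executes many rounds on a virtual graph of nearly identical nodes while looking only a short distance in the network.
\end{abstract}

\section{Introduction}

In the $\LOCAL$ model~\cite{Linial92}, the nodes of a graph exchange messages with their neighbors in synchronous rounds, and the cost of an algorithm is the number of rounds. Random bits are free, and they are very useful. On graphs of maximum degree $\Delta=\log n$, a maximal independent set (MIS) or a maximal matching can be found in $\poly(\log\log n)$ rounds with high probability~\cite{BEPS,Ghaffari16,RG20}, while deterministic algorithms need $\Omega(\log n/\log\log n)$ rounds~\cite{BBHORS}.

Barenboim, Elkin, Pettie, and Schneider~\cite{BEPS}, whose two-phase method underlies these algorithms, noticed that the \emph{number} of random bits has consequences. In their discussion of the union bound barrier they argue that an algorithm drawing a limited number of bits must be errorless, and so in effect deterministic, on graphs with $\log^\epsilon n$ nodes. There the limit is a mild technical hypothesis, met by every algorithm they knew. We turn it into the object of study.

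\begin{quote}
\emph{How far can the supply of random bits be cut before symmetry breaking becomes asymptotically slower?}
\end{quote}

The usual algorithms spend many bits at a single step. A node that picks a random neighbor or a random color spends about $\log\Delta$ bits. It cannot simply borrow them from its neighbors, since the neighbors are making similar choices and the analysis needs those choices to be independent. We show that one bit per node, for the entire execution, is nevertheless enough. This holds for every locally checkable problem with short inputs, and in particular for the four problems of~\cite{BEPS}: MIS, maximal matching, vertex coloring, and ruling sets.

\subsection{The State of the Art in Saving Randomness}

Table~\ref{table:history} summarizes the general results. Throughout the introduction, $T\ge1$ is the running time of an algorithm that uses unlimited randomness and succeeds with high probability,\footnote{That is, it fails with probability at most $n^{-c}$, where the constant $c\ge 1$ can be chosen freely and may affect the constants in the running time.} and we assume that solutions can be checked in $O(T)$ rounds.

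\paragraph{Sparse Randomness}
The closest earlier work is that of Ghaffari and Kuhn~\cite{GK19}, who treated randomness in the $\LOCAL$ model as a scarce resource. They proved that if $T=\poly(\log n)$, then $\poly(\log n)$ rounds still suffice when each node has just one random bit within $\poly(\log n)$ hops. Their method pools the bits inside clusters and builds a network decomposition, so it takes $\poly(\log n)$ rounds however small $T$ is. Rosenbaum and Suomela~\cite[\S7.6]{RS20} raise related questions about bounding randomness in the volume model.

\paragraph{Derandomization}
Ghaffari, Harris, and Kuhn~\cite{GHK18} and Rozho\v{n} and Ghaffari~\cite{RG20} showed that no random bits are needed if one accepts a $\poly(\log n)$ slowdown. Our question is therefore about smaller slowdowns, and matters most when $T$ is sublogarithmic. Chang, Kopelowitz, and Pettie~\cite{CKP} proved that the randomized complexity on $n$ nodes is at least the deterministic complexity on $\sqrt{\log n}$ nodes, which answered a question from~\cite{BEPS}. Dahal et al.~\cite{Dahal} extended this to algorithms that read unboundedly many bits. Ghaffari and Kuhn~\cite{GK19} also derandomized algorithms with larger error probabilities, again with $\poly(\log n)$ time as the target.

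\paragraph{Shared Randomness}
A sampling argument in the style of Newman~\cite{Newman} reduces the randomness of an algorithm to $O(\log n)$ bits \emph{seen by all nodes}. Non-explicit generators with such a seed are used in massively parallel computation~\cite{CDP}. A shared seed is a stronger resource than private coins, however, and it can speed up locally checkable problems exponentially~\cite{Shared}. All coins in this paper are private.

\begin{table}
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\multicolumn{1}{l}{\sc Citation}&\multicolumn{1}{l}{\sc Random Bits}&\multicolumn{1}{l}{\sc Running Time}&\multicolumn{1}{l}{\sc Problems}\\\hline
\cite{GK19}&one per $\poly(\log n)$ hops&$\poly(\log n)$&$T=\poly(\log n)$\\\hline
\cite{GHK18,RG20}&none&$T\cdot\poly(\log n)$&all\\\hline
&one per node&$O(T)$&short inputs\\\cline{2-4}
{\bf This paper}&&$T\cdot\poly(\log K+\log\log n)$&short inputs\\\cline{3-4}
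&$n/K$ in total&$T+\poly(\log K+\log\log n)$&MIS, matching\\\cline{3-4}
&&$\Omega(\min\{\Delta,\log K/\log\log K\})$&MIS, matching\\\hline
\end{tabular}
\caption{\label{table:history}Locally checkable problems with a restricted supply of private random bits.}
\end{table}

\subsection{The Entropy Gap}\label{sect:gap}

Give each node one fair coin. Call a node \emph{rich} if it sees somewhat more than $\log n$ nodes within distance $O(T)$, and \emph{poor} otherwise.

Rich nodes turn out to be easy. Each one feeds its ID and the coins it sees into a fixed table, and uses the entry as its random tape. Adjacent nodes may read exactly the same coins, so their tapes are far from independent. Even so, a single table works for all graphs at once.

Poor nodes cannot afford to take any risk. An event determined by fewer than $\log n$ fair coins has probability zero or more than $1/n$. Hence a one-coin algorithm with failure probability $1/n$ never errs on a graph with fewer than $\log n$ nodes. Any general one-coin simulation must therefore contain a derandomization theorem for graphs of size $\log n$. The argument of~\cite{CKP} takes a union bound over all $2^{\Theta(N^2)}$ graphs on $N$ nodes and stops at $N\approx\sqrt{\log n}$. Neighborhoods with between $\sqrt{\log n}$ and $\log n$ nodes have too many possible topologies for this union bound, and too few coins to use randomness safely. We call this range the \emph{entropy gap}. A network decomposition of the poor nodes would cross it, at the price of a $\poly(\log\log n)$ slowdown.

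We cross it with constant slowdown, in two steps. First, give every poor node a list of candidate tapes. Each local check can protect itself by \emph{vetoing} a few candidates of each node it depends on, and all checks can do so simultaneously. This works when a check depends on $o(\log n/\log\log n)$ independent decision makers. Second, we reduce the number of decision makers by any $\poly(\log\log n)$ factor, by grouping the poor nodes into clusters of diameter $O(T)$. The natural way to form such clusters takes a superconstant number of merging steps. We avoid paying for these steps by merging only nodes whose surroundings are nearly identical, so that even a long chain of merges stays within distance $O(T)$.

\subsection{New Results}

All results assume IDs of $O(\log n)$ bits, a known bound $n$, and inputs of $\poly(\deg(v)+\log n)$ bits at each node $v$. The tables are not explicit, and the constant slowdown is very large. The results concern round complexity, and we make no claim about the efficiency of local computation.

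\paragraph{One Coin per Node}
Theorem~\ref{thm:main} converts a $T$-round algorithm with failure probability $p\le 1/2$ for a locally checkable problem into an $O(T)$-round algorithm in which each node flips one coin. The new failure probability is $p\cdot n^{o(1)}+n^{-\omega(1)}$. There is no restriction on the degree or the graph class. As a consequence, one coin per node is enough to compute an MIS or a maximal matching in $O(\log\Delta)+\poly(\log\log n)$ rounds, and a $(\Delta+1)$-coloring in $\poly(\log\log n)$ rounds. Any future improvement to these bounds carries over. Local checkability cannot be dropped (Remark~\ref{rem:checkable}).

\paragraph{Derandomization Beyond $\log n$ Nodes}
Theorem~\ref{thm:derand} shows, for every constant $k$ and every locally checkable problem defined without reference to $n$, that the deterministic complexity on $\log n\cdot(\log\log n)^k$ nodes is $O(T)$. Equivalently, the blowup $2^{N^2}$ in the theorem of~\cite{CKP} can be replaced by $2^{o(N)}$ at the cost of a constant factor in time. For transferring polylogarithmic lower bounds this makes no asymptotic difference. Its significance is that it passes the threshold $\log n$.

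\paragraph{Fewer Bits than Nodes}
Theorems~\ref{thm:budget} and~\ref{thm:lower} bound the cost of using only $n/K$ bits in total. For MIS and maximal matching, time $O(\log\Delta)+\poly(\log K+\log\log n)$ is sufficient, and time $\Omega(\min\{\Delta,\log K/\log\log K\})$ is necessary. In particular, when $\Delta=\log n$, every $\poly(\log\log n)$-round algorithm must draw at least $n^{1-o(1)}$ bits on some instance.

\subsection{Organization}

Section~\ref{sect:prelim} fixes the model and recalls two deterministic primitives. Section~\ref{sect:rich} treats rich nodes, and Section~\ref{sect:cluster} clusters the poor ones. Section~\ref{sect:onecoin} introduces vetoes and proves the main theorem. Section~\ref{sect:budget} studies budgets below one bit per node, and Section~\ref{sect:conclusion} lists open problems. The one concentration bound we need is stated in Appendix~\ref{sect:appendix}.

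\section{Preliminaries}\label{sect:prelim}

\subsection{Problems and Algorithms}

Write $[x]=\{1,\ldots,x\}$. Let $B(v,s)$ be the set of nodes within distance $s$ of $v$. Distances and balls refer to the network $G$ unless a subscript names another graph.

Fix an integer constant $a\ge3$. For each $n$, a problem specifies a set $\G_n$ of \emph{legal instances}. Each is a graph with at most $n$ nodes, with distinct IDs from $[n^a]$, in which node $v$ holds an input of at most $(\deg(v)+\log n)^a$ bits. This leaves room for port numbers, color lists, and edge weights. The set $\G_n$ is otherwise arbitrary, and algorithms may depend on it. Knowledge of a degree bound $\Delta$, for example, is modeled by restricting $\G_n$. Note that $|\G_n|\le 2^{n^{O(1)}}$.

The \emph{$s$-view} of $v$ is the subgraph induced by $B(v,s)$, rooted at $v$, together with the IDs, degrees, and inputs of its nodes. It can be collected in $s+1$ rounds. Outputs are finite strings. A problem is \emph{$r$-checkable} if a solution is correct exactly when every node is \emph{happy}, where the happiness of $u$ is determined by $n$, the $r$-view of $u$, and the outputs in $B(u,r)$. The radius $r$ may depend on $n$.

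In an ordinary randomized algorithm each node has a \emph{tape}, drawn independently and uniformly from $\Omega=\{0,1\}^{\mathbb N}$. If the algorithm takes $T$ rounds, the output of $v$ is a measurable function of its $T$-view and the tapes in $B(v,T)$. Given such an algorithm $\A$ for an $r$-checkable problem, put
\[
t=T+r+1.
\]
The happiness of $u$ under $\A$ is determined by its $t$-view and the tapes in $B(u,t)$. Our simulations assign a tape to every node and then run $\A$ unchanged. Tapes are infinite, but for each $n$ the resulting algorithm is a finite map from views and coin values to outputs.

\subsection{Merging and Decompositions}

The following procedure is a standard combination of Bor\r{u}vka-style merging with the coloring technique of Cole and Vishkin~\cite{CV86,GPS88}; compare~\cite{KP98}.

\begin{lemma}\label{lem:merge}
Let $H$ be a graph with distinct IDs from $[n^a]$, and let $j\ge1$. A deterministic procedure $\Merge(H,j)$ partitions $V(H)$ into clusters, each containing a leader, with the following properties.
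\begin{enumerate}
\item Every node is within distance $j$ of its leader in $H$.
\item The leaders of the clusters with fewer than $2^j$ nodes form an independent set of $H$.
\item For some $h=O(j\log^*n)$ with $h\ge 2j$, the cluster of $v$ and its leader are determined by the subgraph of $H$ induced by $B_H(v,h)$, with its IDs.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with singletons and perform $j$ phases. In a phase, take the subgraph induced by the current leaders and partition its non-isolated nodes into stars with at least two nodes. The clusters in each star are merged, and the center of the star becomes their leader.

To find the stars, let each non-isolated node point to its neighbor of least ID. The resulting pseudoforest can be 3-colored in $O(\log^*n)$ rounds~\cite{GPS88}. For each color in turn, the unmatched nodes of that color propose to their targets, and each unmatched target accepts one proposal. This gives a maximal matching of the pseudoforest. Attach each unmatched node to its target, which is matched. If both ends of a matching edge receive attachments, delete that edge. The pieces are the required stars.

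A phase increases the distance to the leader by at most one, which proves Part 1. A leader that is isolated in one phase remains an isolated leader. By induction, a leader that survives phase $i$ and was not isolated in it has a cluster of size at least $2^i$. So the final leaders of smaller clusters were isolated in phase $j$, which proves Part 2. The phases take $O(j\log^*n)$ rounds on $H$, and in $O(j)$ more rounds each node learns its whole cluster. This proves Part 3.
\end{proof}

The next two results are used only in Section~\ref{sect:budget}.

\begin{theorem}[Linial~\cite{Linial92}]\label{thm:linial}
A graph with maximum degree $\Delta$ and distinct IDs from $[n^a]$ can be properly colored with $O(\Delta^2\log n)$ colors in one deterministic round.
\end{theorem}

\begin{theorem}[Rozho\v{n} and Ghaffari~\cite{RG20}]\label{thm:RG}
For every $N$ there are a $D=\poly(\log N)$ and a deterministic $D$-round algorithm with the following guarantee. On any graph with at most $N$ nodes and distinct IDs from $[N^4]$, it assigns colors from $[D]$ so that each connected component of each color class induces a subgraph of diameter at most $D$.
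\end{theorem}

\subsection{Conventions}

Logarithms are to base 2, norms are Euclidean, and $\ell=\log\log n$. We fix an integer constant $k\ge1$. Hidden constants may depend on $a$ and $k$. We assume that $n$ exceeds a constant depending on $a$ and $k$. For smaller $n$, each node collects its component in $O(1)$ rounds and selects the first output labeling that makes the whole component happy.

\section{Tapes from Overlapping Coins}\label{sect:rich}

The \emph{bias} of a coin is the probability that it shows 1. The next lemma says that a node needs only to \emph{see} enough coins, regardless of how many other nodes see the same ones. Its proof follows the pattern of Newman's argument~\cite{Newman}: concentration for one instance, then a union bound over all instances.

\begin{lemma}\label{lem:rich}
Let $0<\gamma\le1/2$, and let $d\ge(\ell\log n)/\gamma$ be an integer. Suppose that for each $G\in\G_n$ we are given a set of at most $n^2$ independent coins, a set $Y_G\subseteq V(G)$, a list $S_G(v)$ of $d$ distinct coins for each $v\in Y_G$, and an event $E_G\subseteq\Omega^{Y_G}$. Then there is a table $X:[n^a]\times\{0,1\}^d\to\Omega$ such that, for every $G\in\G_n$ and all biases in $[\gamma,1-\gamma]$,
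\[
\Pr_x\Big[\big(X(\ID(v),x|_{S_G(v)})\big)_{v\in Y_G}\in E_G\Big]\;\le\;\Pr(E_G)+n^{-\ell/3}.
\]
Here $x$ is the outcome of the coins, and $\Pr(E_G)$ refers to independent uniform tapes.
\end{lemma}

\begin{proof}
Choose the entries of $X$ independently and uniformly. Fix $G$ and the biases, and let $\Psi(X)$ be the left-hand side. For any fixed $x$, the nodes of $Y_G$ read different entries, because their IDs differ. Hence $\E[\Psi]=\Pr(E_G)$.

Changing the entry $X(\ID(v),y)$ changes $\Psi$ by at most
\[
c_{v,y}=\Pr_x\big[x|_{S_G(v)}=y\big]\le(1-\gamma)^d\le n^{-\ell}.
\]
Other entries have no effect. Since $\sum_yc_{v,y}=1$ for each $v$, we have $\sum_{v,y}c_{v,y}^2\le n^{1-\ell}$. By Theorem~\ref{thm:mcdiarmid},
\[
\Pr_X\big[\Psi>\Pr(E_G)+n^{-\ell/3}\big]\le\exp\big(-2n^{\ell/3-1}\big).
\]
For fixed $X$ and $G$, the quantity $\Psi$ is multilinear in the biases. It is therefore maximized when every bias is $\gamma$ or $1-\gamma$. There are $2^{n^{O(1)}}$ choices of $G$ and such biases, and $\ell\to\infty$, so a union bound completes the proof.
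\end{proof}

\section{Clustering the Poor Nodes}\label{sect:cluster}

The following parameters are used in this section and the next:
\begin{align*}
d&=\lceil\ell^{k+1}\log n\rceil,& m&=\lfloor(\log n)/\ell^2\rfloor,& g&=\ell^{1/5},\\
J&=5k+20,& \rho_i&=2t\cdot20^i\quad(0\le i\le J),& \rho&=\rho_J=O(t).
\end{align*}
A node $v$ is \emph{poor} if $|B(v,4\rho)|<d$, and \emph{rich} otherwise. A \emph{marked} view is a view in which each node is labeled poor or rich. Our goal is to cluster the poor nodes so that no ball of radius $t$ meets more than $m$ clusters.

A poor node $v$ is \emph{crowded} if $|B(v,2t)|>m$. The \emph{level} of a crowded node $v$ is the least $i\in\{0,\ldots,J-1\}$ such that
\begin{equation}\label{eqn:level}
|B(v,\rho_{i+1})|\le g\cdot|B(v,\rho_i)|.
\end{equation}
The level exists by the usual ball-growing argument: otherwise $|B(v,\rho)|>g^Jm=\ell^{k+4}m\ge d$. Let $U_i$ be the set of crowded nodes of level $i$.

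Fix a level $i$ and write $s=\rho_i$. For $v\in U_i$, define vectors $f_v,\varphi_v\in\mathbb R^{V(G)}$ by
\[
f_v(x)=|B(v,s)\cap B(x,2s)|,\qquad \varphi_v=f_v/\|f_v\|.
\]
We call $\varphi_v$ the \emph{profile} of $v$. The vector $f_v$ equals $|B(v,s)|$ at every node of $B(v,s)$, and vanishes outside $B(v,3s)$. It is determined by the $3s$-view of $v$. The \emph{similarity graph} $H_i$ has node set $U_i$, and distinct nodes $u,v$ are adjacent in it when $\|\varphi_u-\varphi_v\|\le1/g$.

Comparing nodes through their numbers of common neighbors is an idea from dense graph regularity, in particular the similarity distance of Lov\'asz and Szegedy~\cite{LS07}. Condition~(\ref{eqn:level}) makes the graph dense enough, at scale $s$, for this idea to apply. The procedure is given in Figure~\ref{alg:compress}.

\begin{figure}
\centering
\framebox{\begin{minipage}{5.4in}
$\Compress(\mbox{Graph }G)$
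\begin{enumerate}
\item Each poor node that is not crowded forms a cluster by itself.
\item For each level $i\in\{0,\ldots,J-1\}$, in parallel, partition $U_i$ by
\[
\Merge(H_i,j),\qquad\mbox{where } j=\lceil\log(2Jd/m)\rceil.
\]
\end{enumerate}
\end{minipage}}
\caption{\label{alg:compress}Clustering the poor nodes.}
\end{figure}

\subsection{Analysis of the Similarity Graph}

We need two properties of $H_i$. Its long paths are short in $G$, and its independent sets are locally small.

\begin{lemma}\label{lem:short}
If $\dist_{H_i}(u,v)\le g$, then $\dist_G(u,v)\le6s$.
\end{lemma}

\begin{proof}
The triangle inequality gives $\|\varphi_u-\varphi_v\|\le1$. Unit vectors with disjoint supports are at distance $\sqrt2$. So $B(u,3s)$ and $B(v,3s)$ intersect.
\end{proof}

\begin{lemma}\label{lem:packing}
For every $v\in U_i$, each independent set of $H_i$ contained in $B(v,7s)$ has at most $\sqrt{\log n}$ nodes.
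\end{lemma}

\begin{proof}
Let $W=B(v,10s)$. Let $M$ be the symmetric $0/1$ matrix indexed by $W$ with $M_{xy}=1$ exactly when $\dist_G(x,y)\le2s$.

Take any $u\in U_i\cap B(v,7s)$ and put $b=|B(u,s)|$. Since $W\subseteq B(u,17s)\subseteq B(u,\rho_{i+1})$, condition~(\ref{eqn:level}) gives $b\ge|W|/g$. Since $B(u,3s)\subseteq W$, we may regard $f_u$ as a vector in $\mathbb R^W$, and then $f_u=M\mathbf 1_{B(u,s)}$. Moreover $\|f_u\|\ge b^{3/2}$ and $\|\mathbf 1_{B(u,s)}\|=b^{1/2}$. It follows that
\[
\varphi_u=Mz_u\qquad\mbox{for some $z_u$ with}\qquad\|z_u\|\le 1/b\le g/|W|.
\]
The squares of the eigenvalues of $M$ sum to at most $|W|^2$. Hence at most $16g^4$ eigenvalues, counted with multiplicity, exceed $|W|/(4g^2)$ in absolute value. Let $P$ be the orthogonal projection onto the span of their eigenvectors. Then
\[
\|\varphi_u-P\varphi_u\|=\|(I-P)Mz_u\|\le\frac{|W|}{4g^2}\cdot\frac g{|W|}=\frac1{4g}.
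\]
If $u,u'\in U_i\cap B(v,7s)$ are distinct and not adjacent in $H_i$, then $\|P\varphi_u-P\varphi_{u'}\|>1/g-2/(4g)=1/(2g)$. An independent set thus yields disjoint balls of radius $1/(4g)$ inside a ball of radius $1+1/(4g)$, in a space of dimension at most $16g^4$. Comparing volumes, its size is at most
\[
(4g+1)^{16g^4}=2^{O(\ell^{4/5}\log\ell)}\le2^{\ell/2}=\sqrt{\log n}.\qedhere
\]
\end{proof}

\subsection{Analysis of $\Compress$}

\begin{lemma}\label{lem:compress}
$\Compress$ partitions the poor nodes into clusters with the following properties.
\begin{enumerate}
\item Any two nodes of a cluster are within distance $\rho/2$ in $G$.
\item The cluster of a poor node is determined by its marked $2\rho$-view.
\item For every node $u$, the ball $B(u,t)$ meets at most $m$ clusters.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $d/m=O(\ell^{k+3})$, we have $j=O(\log\ell)$. The radius $h$ of Lemma~\ref{lem:merge} therefore satisfies
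\[
2j\le h=O(\log\ell\cdot\log^*n)\le g.
\]
Two nodes in a cluster of level $i$ are within distance $2j$ in $H_i$. By Lemma~\ref{lem:short} they are within distance $6\rho_i$ in $G$. As $\rho_i\le\rho/20$, Part 1 follows.

For Part 2, a poor node can tell from its view whether it is crowded, so consider $v\in U_i$ and put $s=\rho_i$. By Lemma~\ref{lem:short}, $B_{H_i}(v,h)\subseteq B(v,6s)$. Whether a node $w\in B(v,6s)$ belongs to $U_i$, and its profile if it does, are determined by the marked $\rho$-view of $w$. That view lies inside the marked $2\rho$-view of $v$. So $v$ can construct the subgraph of $H_i$ induced by $B_{H_i}(v,h)$, which determines its cluster by Lemma~\ref{lem:merge}(3).

Part 3 is trivial if $|B(u,t)|\le m$. Otherwise every poor $v\in B(u,t)$ is crowded, because $B(v,2t)\supseteq B(u,t)$. Consider a level $i$ for which there is some $v\in U_i\cap B(u,t)$, and put $s=\rho_i\ge 2t$. Every cluster of level $i$ that meets $B(u,t)$ lies inside $B(v,2t+6s)\subseteq B(v,7s)$. This ball has fewer than $d$ nodes, since $v$ is poor. So at most $d/2^j\le m/(2J)$ of these clusters have $2^j$ or more nodes. The leaders of the others are independent in $H_i$, by Lemma~\ref{lem:merge}(2), and so by Lemma~\ref{lem:packing} they number at most $\sqrt{\log n}\le m/(2J)$. Summing over the $J$ levels gives at most $m$ clusters.
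\end{proof}

\section{The One-Coin Algorithm}\label{sect:onecoin}

\subsection{Choosing Tapes by Veto}

Each cluster will choose an \emph{index} $c\in[\Lambda]$, and each of its nodes $v$ will use the tape $Z(\ID(v),c)$ from a fixed table $Z:[n^a]\times[\Lambda]\to\Omega$. The method is modeled on Linial's one-round color reduction~\cite{Linial92}, in which each neighbor rules out a few of a node's candidates and some candidate survives.

Call a node $u$ \emph{exposed} if $B(u,t)$ contains a poor node. In that case
\begin{equation}\label{eqn:exposed}
|B(u,2t)|<d,
\end{equation}
because this ball lies within distance $3t$ of a poor node. The \emph{pattern} of an exposed node $u$ consists of its $t$-view and the list $P_1,\ldots,P_{m'}$ of nonempty intersections of clusters with $B(u,t)$, ordered by least ID. By Lemma~\ref{lem:compress}(3), $1\le m'\le m$.

By (\ref{eqn:exposed}), a pattern has fewer than $d$ nodes, all of degree less than $d$ in $G$. Its edges, IDs, degrees, inputs, and partition can thus be written down in $\poly(\log n)$ bits. Fix an integer $L=\poly(\log n)$ such that at most $2^L$ patterns occur in legal instances, and set
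\[
\Lambda=dL,\qquad \mu=2\Lambda^m=2^{O(m\ell)}=n^{O(1/\ell)}.
\]

Consider a pattern $\pi$ with root $u$. Let $q_\pi$ be the probability that $\A$ leaves $u$ unhappy when all tapes are random. For an assignment $\sigma$ of tapes to $P_1\cup\cdots\cup P_{m'}$, let $q_\pi(\sigma)$ be the same probability when those tapes are set to $\sigma$ and the rest are random. Call $\sigma$ \emph{bad} if $q_\pi(\sigma)>\mu q_\pi$. By Markov's inequality, a random $\sigma$ is bad with probability at most $1/\mu$. (If $q_\pi=0$, it is bad with probability zero.)

Given $Z$, a tuple $(c_1,\ldots,c_{m'})\in[\Lambda]^{m'}$ is \emph{bad for $\pi$} if the assignment giving each $v\in P_i$ the tape $Z(\ID(v),c_i)$ is bad. Two tuples are \emph{disjoint} if they differ in every coordinate.

\begin{lemma}\label{lem:table}
There is a table $Z$ for which no pattern has $L+1$ pairwise disjoint bad tuples.
\end{lemma}

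\begin{proof}
Choose the entries of $Z$ independently and uniformly, and fix a pattern. Pairwise disjoint tuples read disjoint sets of entries. So any $L+1$ of them are all bad with probability at most $\mu^{-(L+1)}$. There are at most $\Lambda^{m(L+1)}$ ways to choose them, and at most $2^L$ patterns. The probability that the table fails is at most
$2^L(\Lambda^m/\mu)^{L+1}=1/2$.
\end{proof}

Fix such a table. For each pattern, fix a maximal family of pairwise disjoint bad tuples; it has at most $L$ members. An exposed node $u$ looks up the family of its pattern. For each tuple $(c_1,\ldots,c_{m'})$ in the family and each $i$, it \emph{vetoes} the index $c_i$ for the cluster containing $P_i$. Each cluster chooses the least index that no node has vetoed for it.

\begin{lemma}\label{lem:veto}
Every cluster has an index that is not vetoed. For every exposed node, the tuple of indices chosen by the clusters in its pattern is not bad. The tape of a poor node is determined by its marked $3\rho$-view.
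\end{lemma}

\begin{proof}
Let $v$ belong to the cluster $C$. A node $u$ that vetoes indices for $C$ is within distance $t$ of $C$. By Lemma~\ref{lem:compress}(1),
\[
B(u,t)\subseteq B(v,\rho/2+2t)\subseteq B(v,\rho).
\]
So there are fewer than $d$ such nodes $u$. Each vetoes at most $L$ indices for $C$, and one of the $\Lambda=dL$ indices survives.

The chosen tuple of an exposed node is disjoint from every member of that node's family. If it were bad, the family would not be maximal.

Finally, by Lemma~\ref{lem:compress}(2), the marked $3\rho$-view of $v$ determines the clusters of all poor nodes in $B(v,\rho)$. It therefore determines the patterns of all the nodes $u$ above, their vetoes, and the index of $C$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
Suppose $\A$ fails on $G\in\G_n$ with probability at most $p\le1/2$. If the poor nodes use the tapes chosen above and the rich nodes use independent uniform tapes, then $\A$ fails on $G$ with probability at most $(1+2d\mu)p$.
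\end{lemma}

\begin{proof}
The event that some unexposed node is unhappy depends only on the tapes of rich nodes. Its probability is the same as in the original algorithm, and so is at most $p$.

For an exposed node $u$, let $q_u$ be its probability of being unhappy in the original algorithm. By (\ref{eqn:exposed}), we can greedily split the exposed nodes into $d$ classes so that nodes in the same class are more than $2t$ apart. Within a class the balls of radius $t$ are disjoint, so the nodes are unhappy independently. Hence, for each class,
\[
1-p\le\prod_u(1-q_u)\le\exp\Big(-\sum_uq_u\Big),
\]
and so $\sum_uq_u\le\ln\frac1{1-p}\le2p$. By Lemma~\ref{lem:veto}, once the poor tapes are fixed, $u$ is unhappy with probability at most $\mu q_u$. Summed over all exposed nodes, this is at most $2d\mu p$.
\end{proof}

\subsection{The $\OneCoin$ Algorithm}

Figure~\ref{alg:onecoin} assembles the pieces. Unlike the algorithms of~\cite{BEPS}, it identifies the nodes that need deterministic treatment before it looks at any coin.

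\begin{figure}
\centering
\framebox{\begin{minipage}{5.6in}
$\OneCoin(\mbox{Graph }G,\mbox{ Algorithm }\A)$
\begin{enumerate}
\item[] {\bf Phase I (deterministic):}
\item Each node determines whether it is poor or rich.
\item Each poor node $v$ collects its marked $3\rho$-view. Without further communication it computes its cluster under $\Compress$ and the least index $c$ not vetoed for that cluster. Its tape is $Z(\ID(v),c)$.
\item[] {\bf Phase II (one coin per node):}
\item Each node flips its coin. Let $x$ be the vector of outcomes.
\item Each rich node $v$ finds the list $S(v)$ of its $d$ nearest nodes, ordered by distance and then by ID. Its tape is $X(\ID(v),x|_{S(v)})$.
\item Run $\A$ with these tapes.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:onecoin}The tables $Z$ and $X$ depend on $n$, the problem, and $\A$, but not on the instance.}
\end{figure}

\begin{theorem}\label{thm:main}
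Fix $k\ge1$. Consider an $r$-checkable problem, with IDs and inputs as in Section~\ref{sect:prelim}. Suppose a $T$-round randomized algorithm fails with probability at most $p\le1/2$ on every instance in $\G_n$. Then there is an $O(T+r+1)$-round algorithm in which each node flips a single coin, and which fails on every instance in $\G_n$ with probability at most
\[
p\cdot n^{O(1/\log\log n)}+n^{-(\log\log n)/3}.
\]
The bound holds whenever the coins are independent and have biases in $[\gamma,1-\gamma]$, where $\gamma=(\log\log n)^{-k}$. The biases may differ from node to node and need not be known.
\end{theorem}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:table}. The tapes of the poor nodes are now a function of the instance $G$. Let $Y_G$ be the set of rich nodes, and let $S_G(v)$ list the coins of the nodes in $S(v)$. Let $E_G$ be the set of assignments of tapes to $Y_G$ for which $\A$ fails, given the poor tapes. By Lemma~\ref{lem:hybrid},
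\[
\Pr(E_G)\le(1+2d\mu)p=p\cdot n^{O(1/\ell)}.
\]
Since $d\ge(\ell\log n)/\gamma$, Lemma~\ref{lem:rich} supplies a table $X$ for which $\OneCoin$ has the claimed failure probability. For a rich node $v$ we have $S(v)\subseteq B(v,4\rho)$. The running time is therefore $O(\rho)+T=O(t)$.
\end{proof}

We apply the theorem to the algorithms of~\cite{BEPS,Ghaffari16,CLP}, combined with the deterministic algorithms of~\cite{RG20}. For their shattering analyses we refer to the corrected proofs in~\cite{Robust}.

\begin{corollary}\label{cor:symmetry}
With one fair coin flip per node, an MIS and a maximal matching can be computed in $O(\log\Delta)+\poly(\log\log n)$ rounds, and a $(\Delta+1)$-coloring in $\poly(\log\log n)$ rounds, with high probability.
\end{corollary}

Let $\Det(n)$ be the deterministic complexity of a problem on $\G_n$, and let $\Rand(n)$ be its randomized complexity with failure probability $1/n$. Say that the problem is \emph{defined without reference to $n$} if the checking rule does not depend on $n$, and $\G_N\subseteq\G_n$ whenever $N\le n$.

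\begin{theorem}\label{thm:derand}
Fix $k\ge1$, and let $N=\lfloor\log n\cdot(\log\log n)^k\rfloor$. For every $r$-checkable problem as in Section~\ref{sect:prelim}, a deterministic algorithm solves all instances in $\G_n$ whose components have at most $N$ nodes in $O(\Rand(n)+r+1)$ rounds. In particular, if the problem is defined without reference to $n$, then
\[
\Det(N)=O(\Rand(n)+r+1).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $p=1/n$. The failure probability of $\OneCoin$ is less than 1. Since $N<d$, every node of such an instance is poor, and the output does not depend on the coins. So the output is always correct.
\end{proof}

\begin{remark}\label{rem:checkable}
Theorem~\ref{thm:main} is false without IDs: the two ends of an isolated edge receive equal fair coins with probability $1/2$, and then cannot break symmetry.

It is also false without local checkability. Consider the task of marking at least one and at most $2\sqrt n$ nodes of an $n$-cycle. Marking each node with probability $n^{-1/2}$ solves it in zero rounds with high probability. Now take an algorithm with one fair coin per node and $T\le(\log n)/10$ rounds. A $T$-view is a path with $2T+1$ IDs. Call it \emph{live} if its center is marked with positive probability, and hence with probability at least $2^{-2T-1}\ge n^{-1/5}/2$. Take a maximal family of live views with disjoint ID sets. If it has at least $\lfloor n/(2T+1)\rfloor$ members, place that many along a cycle. Their centers are marked independently, and the expected number marked is $\Omega(n^{4/5}/\log n)$. By Chebyshev's inequality the algorithm fails with probability $1-o(1)$. Otherwise the family uses fewer than $n$ IDs, and on a cycle built from $n$ other IDs no node is ever marked. So one coin per node forces $\Omega(\log n)$ rounds.
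\end{remark}

\section{Fewer Bits than Nodes}\label{sect:budget}

We now let nodes draw fair bits on demand, and limit the total number drawn in the network to $n/K$, where $1\le K\le n$.

\subsection{An Upper Bound}

The algorithm again separates poor nodes from rich ones, with a threshold that grows with $K$. The poor nodes are handled by established tools: the ID reduction of~\cite[\S3.2]{BEPS}, network decomposition, and conditional expectations as in~\cite{GHK18}. The rich nodes elect a few leaders to draw bits for them, and use Lemma~\ref{lem:rich}.

\begin{theorem}\label{thm:budget}
Let $1\le K\le n$ and $\kappa=\log K+\log\log n$. Suppose an $r$-checkable problem as in Section~\ref{sect:prelim} can be solved in $T$ rounds with high probability. Then it can be solved with high probability using at most $n/K$ random bits in total, in
\begin{enumerate}
\item $(T+r+1)\cdot\poly(\kappa)$ rounds in general, and
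\item $T+\poly(\kappa)$ rounds if the problem is MIS, maximal matching, $(2,\beta)$-ruling set, or $(\deg+1)$-list coloring, on all graphs with at most $n$ nodes and maximum degree at most $\Delta$.\footnote{A $(2,\beta)$-ruling set, for $\beta\ge1$, is an independent set within distance $\beta$ of every node. In $(\deg+1)$-list coloring, each node $v$ must be properly colored from its own list of $\deg(v)+1$ colors of $O(\log n)$ bits.}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\A$ be the given algorithm, with failure probability $p$. In this proof put $t=T+r+1$ for Part 1 and $t=1$ for Part 2, and redefine
\[
d=\lceil2\ell\log n\rceil,\qquad N=\lceil2Kd\rceil,\qquad s=2t(4D+4),
\]
where $D=\poly(\log N)$ comes from Theorem~\ref{thm:RG}. Note that $\log N=O(\kappa)$. Call $v$ \emph{poor} if $|B(v,s)|<N$, and \emph{rich} otherwise.

\paragraph{Decomposing the Poor Nodes}
Let $F$ be the graph on the poor nodes in which two nodes are adjacent if they are within distance $2t$ in $G$. Every ball of radius $4D+4$ in $F$ has fewer than $N$ nodes. Apply Theorem~\ref{thm:linial} to the corresponding power of $F$. In $O(s)$ rounds this gives labels from a set of size $O(N^2\log n)\le N^4$ that differ for nodes within distance $4D+4$ in $F$. Run the algorithm of Theorem~\ref{thm:RG} on $F$ with these labels as IDs.

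We claim that every monochromatic component of $F$ has diameter at most $D$. Otherwise there are nodes $v,w$ whose shortest monochromatic connecting path has length exactly $D+1$. The graph $F_v$ induced by $B_F(v,2D+2)$ has fewer than $N$ nodes and distinct labels, so it is a valid input for Theorem~\ref{thm:RG}. The nodes of $B_F(v,D+1)$ receive the same colors in $F_v$ as in $F$. So $v$ and $w$ lie in one monochromatic component of $F_v$, and are joined there by a monochromatic path of length at most $D$. This path is also monochromatic in $F$, a contradiction.

We process the $D$ colors in turn. Components of the same color are more than $2t$ apart in $G$, and each can collect its $2t$-neighborhood in $O(tD)$ rounds.

For Part 1, consider the sum over all nodes $u$ of the probability that $u$ is unhappy, given the tapes fixed so far. Initially it is at most $np$. When a component is processed, it fixes the tapes of its nodes so that the sum of the terms for nodes within distance $t$ of it does not increase. This is possible by averaging. Other terms do not depend on these tapes, and no term involves two components of the same color. At the end all poor tapes are fixed, and $\A$ fails with probability at most $np$ over random rich tapes.

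For Part 2, each component greedily extends a partial solution. For MIS and ruling sets, we build an MIS of the subgraph induced by the poor nodes, then delete it and its neighbors. For matching, we greedily process the edges with a poor endpoint, then delete the poor nodes and the matched nodes. For coloring, we color and delete the poor nodes, remove their colors from their neighbors' lists, and trim each list to one more than the remaining degree. Components of the same color are at distance at least 3, so their choices do not conflict. In each case what remains is a legal instance consisting of rich nodes, and any solution of it completes the partial solution. We run $\A$ on this instance. It fails with probability at most $p$ over random rich tapes.

\paragraph{Supplying the Rich Nodes}
Let $H$ be the graph on all the rich nodes in which two nodes are adjacent if they are within distance $2s$ in $G$. Run $\Merge(H,\lceil\log N\rceil)$, which takes $O(s\log N\log^*n)$ rounds in $G$. At most $n/N$ clusters have $N$ or more nodes. The leaders of the other clusters are pairwise more than $2s$ apart, by Lemma~\ref{lem:merge}(2). Their balls of radius $s$ are disjoint and have at least $N$ nodes each, so there are at most $n/N$ of these leaders too.

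Each leader draws $d$ bits and sends them to its cluster. The number of bits drawn is at most $2nd/N\le n/K$. Apply Lemma~\ref{lem:rich} with $\gamma=1/2$, where $Y_G$ is the set of rich nodes, $S_G(v)$ lists the bits of the leader of $v$, and $E_G$ is the failure event described above. The resulting tapes raise the failure probability by at most $n^{-\ell/3}$. All the preprocessing takes $t\cdot\poly(\kappa)$ rounds, and $\A$ takes $T$ more.
\end{proof}

\subsection{A Lower Bound}

Balliu et al.~\cite{BBHORS} proved that deterministic algorithms for MIS and maximal matching need $\Omega(\min\{\Delta,\log N/\log\log N\})$ rounds on graphs with at most $N$ nodes, maximum degree at most $\Delta$, and polynomially bounded IDs. In this subsection we take the constant $a$ large enough for their bound to apply to IDs from $[N^a]$. The reduction below uses a disjoint union of small graphs, as does the discussion of the union bound barrier in~\cite{BEPS}. It makes quantitative the observation of~\cite{GK19} that a region with no randomness must be solved deterministically.

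\begin{theorem}\label{thm:lower}
Let $8\le K\le n$. Suppose an algorithm computes an MIS, or a maximal matching, with positive probability on every graph with at most $n$ nodes and maximum degree at most $\Delta$, and draws at most $n/K$ bits in expectation on each. Then it takes $\Omega(\min\{\Delta,\log K/\log\log K\})$ rounds.
\end{theorem}

\begin{proof}
Put $N=\lfloor K/2\rfloor$, so that $\lfloor n/N\rfloor>n/K$. The ID space $[n^a]$ contains $\lfloor n/N\rfloor$ disjoint blocks of $N^a$ consecutive IDs. Call a block \emph{active} if the algorithm, run with parameter $n$, draws a bit on some graph with at most $N$ nodes, maximum degree at most $\Delta$, and IDs from that block. An execution is deterministic until its first bit is drawn, so on that graph a bit is drawn with certainty.

If all blocks were active, the disjoint union of one such graph for each block would be a legal instance on which more than $n/K$ bits are always drawn. So some block is not active. On graphs with at most $N$ nodes and IDs from this block, the algorithm is deterministic, and therefore always correct. Shifting IDs from $[N^a]$ into the block gives a deterministic algorithm to which the bound of~\cite{BBHORS} applies.
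\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $\log n\le\Delta<n$ and $1\le K\le n$. With a budget of $n/K$ random bits, the complexity of computing an MIS or a maximal matching with high probability is $(\log\Delta+\log K)^{\Theta(1)}$.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:budget}(2) with $T=O(\log\Delta)+\poly(\log\log n)$, and note that $\log\log n\le\log\Delta$. Theorem~\ref{thm:lower} gives a lower bound of $(\log K)^{\Omega(1)}$, since $\Delta\ge\log K$. The bound $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ of Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} holds with unlimited randomness, and is $(\log\Delta)^{\Omega(1)}$.
\end{proof}

\section{Conclusions}\label{sect:conclusion}

For locally checkable problems with short inputs, one coin per node gives the same asymptotic round complexity as unlimited private randomness. Where a node sees many others, their coins can be reused freely. Where it sees few, a high-probability algorithm did not need its randomness. The work lies in making these two ranges overlap.

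Three questions remain. First, can Theorem~\ref{thm:derand} be extended, with constant slowdown, to $\log^cn$ nodes for every constant $c$? That would cover the polylogarithmic component sizes that shattering usually leaves. Our proof stops short of this because Lemma~\ref{lem:packing} needs the growth factor $g$ to be a small power of $\log\log n$. Second, is there an explicit one-coin algorithm for MIS or maximal matching that runs in $O(\log\Delta)+\poly(\log\log n)$ rounds, with polynomial local computation and $O(\log n)$-bit messages? Third, Corollary~\ref{cor:tradeoff} is tight only up to polynomials. Is the complexity of these problems with $n/K$ bits exactly $\Theta(\Rand(n)+\Det(K))$?

\appendix

\section{A Concentration Inequality}\label{sect:appendix}

\begin{theorem}[McDiarmid~\cite{McD}]\label{thm:mcdiarmid}
Let $\Psi$ be a measurable real function of finitely many independent random variables. Suppose that changing the $i$th variable alone changes $\Psi$ by at most $c_i$. Then for every $\epsilon>0$,
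\[
\Pr\big[\Psi\ge\E[\Psi]+\epsilon\big]\le\exp\left(-\frac{2\epsilon^2}{\sum_ic_i^2}\right).
\]
\end{theorem}

\end{document}
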